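# Sample size thresholds for relative rate tests under DNA evolutionary models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far homogeneity tests for DNA sequences extend to hypotheses on the size of the heterogeneity. Two groups of $n$ sequences descend independently from an unobserved ancestor, the second group evolving $\rho$ times as fast as the first. The $K$ sites are independent, and each has its own unknown rates in a fixed compact interval. As $K\to\infty$, homogeneity ($\rho=1$) can be tested at the parametric rate $(nK)^{-1/2}$ for every $n\ge2$.

Under the Jukes–Cantor and Kimura models, the sample size needed to test $\rho=\rho_0$ at this rate is governed by the irrationality exponent $\mu$ of $\rho_0$. With $n=\lceil(\log K)^\gamma\rceil$, a generalized $U$-statistic attains the rate if $\gamma>(2\mu-2)/(2\mu-1)$. For $\gamma$ below this value, every test misses it along a subsequence of $K$. The critical exponent is thus $2/3$ for almost every $\rho_0$. For badly approximable $\rho_0$ and $n\to\infty$, the rate is attainable if and only if $\log K=O(n^{3/2}\log n)$. When base frequencies are also site-specific, homogeneity is the only null hypothesis on $\rho$ for which the rate is attainable as $n\to\infty$.

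*Keywords*: Substitution models, Rates across sites, Minimax lower bounds, Generalized U-statistics, Incidental parameters, Diophantine approximation.

## 1 Introduction

Groups of DNA sequences often differ in their speed of evolution. Comparing these speeds is complicated by the fact that every site has its own rate, while the number $K$ of sites far exceeds the number of sequences. Bordin, Pinheiro and Pinheiro (2026) study a homogeneity test for this situation. Their sequences are conditionally independent given a common ancestor, the substitution parameters are site-specific, and the sample size may stay bounded as $K\to\infty$. In their simulated alternatives, the rates of one group are a multiple $\rho$ of those of another. A natural improvement would be to test other values of $\rho$, or to give confidence intervals, with the same freedom in the sample size.

This is an incidental parameter problem (Neyman and Scott, 1948). Equality of rates can be tested without knowing the site rates (Tajima, 1993). In general, however, unknown rates can make trees and edge lengths unidentifiable (Steel, Székely and Hendy, 1994; Evans and Warnow, 2004), although large regular trees have identifiable topologies (Mossel and Roch, 2013). For the analogous panel data models, Bonhomme (2012) constructs exactly unbiased moment functions and Dhaene and Weidner (2023) construct nearly unbiased ones. The latter authors point out that reducing the bias may increase the variance, and they leave the trade-off open.

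Our main contribution is to determine this trade-off for two groups of $n$ sequences with independent sites and rates in a compact interval. Let $\delta^*$ be the smallest departure from $\rho_0$ that can be detected uniformly over the site parameters. Under the Jukes–Cantor and Kimura models, for badly approximable $\rho_0$ such as $\sqrt2$, for large $n$ and for $\log K\le cn^2\log n$, we prove that
$$
c\,e^{c\lambda^2}\le\sqrt{nK}\,\delta^*\le C\,e^{C\lambda^2},\qquad \lambda=\frac{\log K}{n^{3/2}\log n}.
$$
The parametric rate therefore begins when $n$ is of order $(\log K/\log\log K)^{2/3}$. We also find the critical power of $\log K$ for every $\rho_0$, and we show that uniformity in $\rho_0$ requires $n$ of order $\log K$.

The closest mathematical work is that of Coman and Poletsky (2010). For Diophantine $\rho_0\in(0,1)$, they show that a normalized polynomial of degree $n$ can be as small as $\exp\{-\frac12n^2\log n+O(n^2)\}$ on the curve $(e^z,e^{\rho_0z})$, $|z|\le1$, and no smaller. Such estimates describe the smallest possible bias, and they would suggest a threshold at $\log K\asymp n^2\log n$. The true threshold comes earlier, because a very small bias forces a large variance.

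Several tools are borrowed. The duality between mixtures and linear statistics is used by Štefankovič and Vigoda (2007) and Polyanskiy and Wu (2019). Unbiased estimation of an approximating polynomial follows Lepski, Nemirovski and Spokoiny (1999). Poisson summation over sets of the form $\{a+j\rho_0\}$ is familiar from quasicrystals (Matei and Meyer, 2010).

Section 2 presents the models, a variance decomposition and the case of rational $\rho_0$. Section 3 contains the lower bound, the matching construction and the theorems. Section 4 discusses their scope.

## 2 Substitution Models and Decompositions

Fix compact intervals $I,J\subset(0,\infty)$ of positive length, with $1$ interior to $I$. A site has parameter $\theta=(\alpha,\beta,\pi)$, where $\alpha,\beta\in J$ and $\pi$ is a probability vector on $\{A,C,G,T\}$ with $\pi_A+\pi_G\in[1/4,3/4]$. Substitutions to nucleotide $d$ occur at rate $\alpha\pi_d$ for transitions and $\beta\pi_d$ for transversions. This is the HKY85 model. The Felsenstein model (F81) has $\alpha=\beta$, the Kimura model (K80) has uniform $\pi$, and the Jukes–Cantor model (JC69) has both restrictions.

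At each site an unobserved ancestral nucleotide is drawn from $\pi$. Given the ancestor, $2n$ lineages evolve independently, where $n\ge2$. The $n$ lineages of group 1 evolve for time $1$, and the $n$ lineages of group 2 for time $\rho\in I$. Write $\mathbb P_{\rho,\theta}$ for the law of the resulting site pattern. The sites are independent, with arbitrary unknown parameters $\theta_1,\dots,\theta_K$.

For $\rho_0\in I$, consider
$$
H_0:\rho=\rho_0\qquad\text{against}\qquad H_1:\rho\in I,\ |\rho-\rho_0|\ge\delta .
$$
Let $\delta^*=\delta^*_{n,K}(\rho_0)$ be the infimum of the $\delta>0$ for which some test has both error probabilities at most $1/10$, for all $\theta_1,\dots,\theta_K$ in the model. Error probabilities are continuous in the parameters, so requiring positive base frequencies would not change $\delta^*$. Lower bounds under JC69 hold in all four models, and upper bounds under K80 hold under JC69.

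The positive constants $c$ (small) and $C$ (large) may change from one occurrence to the next. They depend only on $I$ and $J$ unless stated otherwise. Sums without an index run over site patterns.

**Lemma 2.1.** Let $\rho_1\in I$ and $Q_i=\int\mathbb P_{\rho_i,\theta}\,d\nu_i(\theta)$, $i=0,1$, for probability measures $\nu_0,\nu_1$. If $H^2(Q_0,Q_1)=\sum(\sqrt{Q_0}-\sqrt{Q_1})^2\le1/(2K)$, then $\delta^*\ge|\rho_1-\rho_0|$.

*Proof.* Draw the site parameters independently from $\nu_i$. The total variation distance between the two laws of the data is at most $\sqrt K H(Q_0,Q_1)<4/5$. Hence the two error probabilities cannot both be at most $1/10$. ∎

Under JC69 with $\alpha=\beta=r$, put $x=e^{-r}$ and $y=e^{-\rho r}$. An ancestor $o$ gives nucleotide $d$ in group 1 with probability $p_x(d\mid o)=x\,\mathbb I(d=o)+(1-x)/4$, and in group 2 with probability $p_y(d\mid o)$. The pattern probabilities $p_{x,y}$ are therefore polynomials in $(x,y)$, and we extend them to complex arguments. Let $r_0$ be the midpoint of $J$, and put $x_0=e^{-r_0}$, $y_0=e^{-\rho_0r_0}$ and $p_*=p_{x_0,y_0}$.

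**Lemma 2.2.** For all complex $x,y$,
$$
\sum|p_{x,y}|^2/p_*\le(1+C|x-x_0|^2)^n(1+C|y-y_0|^2)^n. \tag{1}
$$

*Proof.* For one lineage and a fixed ancestor,
$$
\sum_d\frac{|p_x(d\mid o)|^2}{p_{x_0}(d\mid o)}=1+|x-x_0|^2\sum_d\frac{(\mathbb I(d=o)-1/4)^2}{p_{x_0}(d\mid o)} .
$$
Multiplying over lineages gives (1) conditionally on $o$. By the Cauchy–Schwarz inequality, averaging both laws over $o$ preserves the bound. ∎

Our tests have the following form. Suppose that a statistic $\psi$ of one site satisfies, for all $\theta$ and all $\rho$ in a set containing $\rho_0$,
$$
|E\psi-\kappa(\rho_0-\rho)|\le\varepsilon\ \text{ for some }\kappa=\kappa(\rho,\theta)\ge c,\qquad \operatorname{Var}\psi\le v. \tag{2}
$$
Reject $H_0$ when the average of $\psi$ over the sites exceeds $\varepsilon+5\sqrt{v/K}$ in absolute value. By Chebyshev's inequality, the level is at most $1/25$. So is the probability of acceptance at every $\rho$ of the set with $|\rho-\rho_0|\ge C(\varepsilon+\sqrt{v/K})$.

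Under K80, code purines by $+1$ and pyrimidines by $-1$. After multiplication by the ancestral sign, the $2n$ signs are independent, with means $x=e^{-\beta}$ in group 1 and $y=e^{-\rho\beta}$ in group 2. Let $F$ be a real polynomial of total degree $D\le n$ with only even powers. Define the generalized $U$-statistic $U_F$ by replacing $x^ay^j$ with the average product of $a$ distinct signs from group 1 and $j$ distinct signs from group 2. The ancestral sign cancels, so $EU_F=F(x,y)$.

**Lemma 2.3.** Suppose that $|F(x',y')-F(x,y)|\le M_1se^{M_2s}$ for all complex $x',y'$ with $|x'-x|,|y'-y|\le s\le2\sqrt{D/n}$. Then $\operatorname{Var}U_F\le CM_1^2n^{-1}e^{4M_2^2/n}$.

*Proof.* Let $F_{ij}$ be the Taylor coefficients of $F$ at $(x,y)$. In the decomposition of Hoeffding (1948), the component of order $(i,j)$ is $F_{ij}$ times the average product of $i$ centered signs from group 1 and $j$ from group 2. Distinct products are orthogonal, so
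$$
\operatorname{Var}U_F\le\sum_{1\le i+j\le D}|F_{ij}|^2\binom ni^{-1}\binom nj^{-1}. \tag{3}
$$
For $i+j=k$ we have $\binom ni\binom nj\ge(n/k)^k$. Cauchy's estimate with $s=2\sqrt{k/n}$ bounds each of these $k+1$ terms by $M_1^2(4k/n)\,4^{-k}e^{4M_2\sqrt{k/n}}$. Use $4M_2\sqrt{k/n}\le k+4M_2^2/n$ and sum over $k$. ∎

**Proposition 2.1.**

(a) In all four models, $\delta^*\ge c(nK)^{-1/2}$.

(b) In all four models, $\delta^*(1)\le C(nK)^{-1/2}$ for $K\ge C$.

(c) Under JC69 and K80, if $\rho_0=p/q$ with positive integers $p,q\le n/2$, then $\delta^*\le C_{p,q}(nK)^{-1/2}$.

*Proof.* (a) By (1) and $H^2\le\chi^2$, we have $H^2(\mathbb P_{\rho_1,r_0},p_*)\le e^{Cn(\rho_1-\rho_0)^2}-1$. Apply Lemma 2.1.

(b) Let $\psi$ be the proportion of pairs in group 1 that differ by a transversion, minus the same proportion in group 2. With $w=\pi_A+\pi_G$, its mean is $2w(1-w)(e^{-2\rho\beta}-e^{-2\beta})$. Given the ancestor, its variance is $O(1/n)$ and its mean is $O(|\rho-1|)$. So (2) holds with $\varepsilon=0$ and $v=C/n$, except for an additional variance $C(\rho-1)^2$. For $K\ge C$, this term is absorbed by the squared mean in Chebyshev's inequality.

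(c) Take $\psi=U_F$ with $F=y^{2q}-x^{2p}$. By (3), condition (2) holds with $\varepsilon=0$ and $v=C_{p,q}/n$, with $c$ depending on $p$ and $q$. ∎

## 3 Asymptotic Theory

Let $\|t\|$ be the distance from $t$ to the nearest integer, and put
$$
\sigma_0=1,\qquad \sigma_b=\min_{1\le k\le b}\|k\rho_0\|\quad(b\ge1).
$$
By the pigeonhole principle, $\sigma_b\le1/(b+1)$. The number $\rho_0$ is *badly approximable* if $\inf_{b\ge1}b\sigma_b>0$.

For irrational $\rho_0$, the *irrationality exponent* $\mu\in[2,\infty]$ is the supremum of the numbers $1+\tau$ such that $\sigma_b\le b^{-\tau}$ for infinitely many $b$. For rational $\rho_0$, $\mu=1$. We have $\mu=2$ for almost every $\rho_0$, and for every irrational algebraic $\rho_0$ (Roth, 1955).

These quantities enter for the following reason. The null mean of a site statistic has the form $F(e^{-r},e^{-\rho_0r})$. Replacing $r$ by $r-2\pi ik$ fixes the first argument and rotates the second by the angle $2\pi k\rho_0$. A nearly unbiased statistic must therefore have mean nearly zero at many complex points close to the true parameter. The next result converts these zeros into a loss of power.

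**Proposition 3.1.** There is a constant $C_0$ with the following property. Let $1\le b\le n$, $\sigma_b>0$ and $L=n+\log(1/\sigma_b)$. If $\log K\ge C_0Lb\log(2b)$, then in all four models
$$
\sqrt{nK}\,\delta^*\ge c\max\left\{e^{cb^2/n},\ \frac1{\sigma_b\sqrt n}\right\}.
$$

*Proof.* We work under JC69. Suppose that $0<t\le R\le1/20$ and that $\|k\rho_0\|\le t$ for at least $h\ge1$ integers $k\in[1,b]$. We first show that
$$
\delta^*\ge cK^{-1/2}R\,e^{-CnR^2}(R/t)^h. \tag{4}
$$
Since $t\ge\sigma_b\ge e^{-L}$, the right side is at most $K^{-1/2}e^{Lb}\le K^{-1/4}$. It therefore suffices to prove that every $\Delta$ with $\delta^*<\Delta\le K^{-1/4}$ is at least the right side of (4). For $C_0$ large, there is $\rho_1\in I$ with $|\rho_1-\rho_0|=\Delta$.

*Step 1: a separating statistic.* For probability measures $\nu_0,\nu_1$ on $J$, put
$$
Q_i=\tfrac12\mathbb P_{\rho_i,r_0}+\tfrac12\int\mathbb P_{\rho_i,r}\,d\nu_i(r).
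$$
Lemma 2.1 and $Q_0\ge p_*/2$ give $\sum(Q_1-Q_0)^2/p_*>1/(4K)$. The functions $(Q_1-Q_0)/p_*$ form a compact convex subset of $L^2(p_*)$. Let $\psi$ be the unit vector in the direction of its point of least norm. Then $\sum\psi\,(Q_1-Q_0)\ge\frac12K^{-1/2}$ for all $\nu_0,\nu_1$.

Put $F(x,y)=\sum\psi\,p_{x,y}$ and $f_i(r)=F(e^{-r},e^{-\rho_ir})$. By the Cauchy–Schwarz inequality, $|F(x,y)|^2$ is at most the right side of (1). Taking point masses for $\nu_0$ and $\nu_1$, we obtain
$$
f_1(r_0)-f_0(r_0)+f_1(r)-f_0(r')\ge K^{-1/2}\qquad(r,r'\in J).
$$
Consequently,
$$
f_1(r_0)-f_0(r_0)\ge\tfrac12K^{-1/2},\qquad f_0(r')-f_0(r)\le2\sup_J|f_1-f_0|\le e^{Cn}\Delta, \tag{5}
$$
where the last inequality is Cauchy's estimate. The entire function $f=f_0-f_0(r_0)$ thus satisfies $|f|\le K^{-1/8}$ on $J$. By (1), it also satisfies $|f(r)|\le e^{Cn(1+|r|)}$ on $\mathbb C$.

*Step 2: analytic continuation.* The map $u\mapsto r_0+\frac14|J|(u+1/u)$ sends the unit circle onto $J$. With $T=Cb$, the image of $1\le|u|\le T$ contains the disc $|r-r_0|\le2\pi b$. Hadamard's three circles theorem, with radii $1$ and $eT$, gives on this disc
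$$
\log|f(r)|\le-\frac{\log K}{8\log(eT)}+Cnb\le-4Lb, \tag{6}
$$
provided $C_0$ is large.

*Step 3: division by the zeros.* Let $g(\zeta)=F(x_0,y_0e^\zeta)-F(x_0,y_0)$. This function has period $2\pi i$ and vanishes at $0$. By (1), $|g(\zeta)|\le2e^{Cn|\zeta|^2}$ for $|\zeta|\le1$.

Since $g(2\pi ik\rho_0)=f(r_0-2\pi ik)$, inequality (6) provides points $\zeta_1,\dots,\zeta_h$ with $|\zeta_j|\le2\pi t$ and $|g(\zeta_j)|\le e^{-4Lb}$. These points and $\zeta_0=0$ are at mutual distances at least $2\pi\sigma_b$.

Let $\ell$ be the Lagrange interpolant of $g$ at $\zeta_0,\dots,\zeta_h$. On the unit disc, $|\ell|\le he^{-4Lb}\sigma_b^{-h}\le e^{-2Lb}$. Schwarz's lemma then gives $|\ell(\zeta)|\le t^h|\zeta|$ there.

Apply the maximum principle to $(g-\ell)/\prod_{j=0}^h(\zeta-\zeta_j)$ on the disc $|\zeta|\le6\pi R$. On its boundary, every factor of the product has modulus at least $4\pi R$. It follows that
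$$
|g(\zeta)|\le C\,\frac{|\zeta|}R\,e^{CnR^2}(t/R)^h\qquad(|\zeta|\le2\pi t).
$$
Take $\zeta=r_0(\rho_0-\rho_1)$, whose modulus is at most $r_0K^{-1/4}\le e^{-L}\le t$. By (5), $g(\zeta)\ge\frac12K^{-1/2}$. This proves (4).

*Step 4: choice of $t$ and $R$.* If $\sigma_b\le1/(20\sqrt n)$, take $h=1$, $t=\sigma_b$ and $R=1/(20\sqrt n)$. This gives the second bound in the statement. Otherwise that bound follows from Proposition 2.1(a).

For the first bound, take $t=\epsilon b/n$ and $R=et$, where $\epsilon\le1/60$ is a small constant. If $bt<4$, then $b^2/n$ is bounded and Proposition 2.1(a) suffices. Suppose that $bt\ge4$. Some arc of length $t$ contains at least $bt/2$ of the points $k\rho_0$ modulo $1$, $0\le k\le b$. Subtracting the smallest index from the others shows that we may take $h\ge bt/2-1\ge\epsilon b^2/(4n)$. Also $R\ge c/\sqrt n$. For small $\epsilon$ we have $h-CnR^2\ge cb^2/n$, and (4) completes the proof. ∎

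We now construct a statistic with the zeros that this proof requires. Let $b\ge0$ and $\sigma_b>0$, and put $B=1/\sigma_b\ge b+1$ and $\omega=e^{2\pi i\rho_0}$. Define the real polynomial
$$
S(z)=(z-1)\prod_{k=1}^b\left(z+\frac{(z-1)^2}{|1-\omega^k|^2}\right)=\sum_{j=0}^{2b+1}S_jz^j .
$$
The $k$th factor equals $(z-\omega^k)(z-\omega^{-k})/|1-\omega^k|^2$. Hence $S(\omega^k)=0$ for $|k|\le b$.

The points $k\rho_0$, $0\le k\le b$, are $\sigma_b$-separated modulo $1$. So the $j$th smallest of the numbers $|1-\omega^k|$, $1\le k\le b$, is at least $2j/B$. With $t=|z-1|$, the product is therefore at most $(1+t)^b\prod_{j\ge1}(1+t^2B^2/(4j^2))\le e^{3Bt}$ in modulus. Together with Cauchy's estimate, this gives
$$
|S(z)|\le te^{3Bt},\qquad |S'(z)|\le2e^{6Bt},\qquad \frac{S(z)}{z-1}\ge z^b\ \text{ for real }z>0. \tag{7}
$$
Let $J'=2J$ and $Z=2+\exp(|I|\max J')$.

**Lemma 3.1.** There is a complex neighborhood $\Omega$ of $J'$, depending only on $I$ and $J$, with the following property. For every integer $m\ge C$ with $B\le cm$, there is a real polynomial $P$ of total degree at most $Cm$ such that
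$$
P(e^{-r},ze^{-\rho_0r})=N(r)\{S(z)+\mathcal E(r,z)\}\qquad(r\in\Omega,\ |z|\le Z).
$$
Here $N$ and $\mathcal E$ are analytic and real for real arguments, $|N-1|\le1/2$, $|\mathcal E|\le e^{-cm}$, and
$$
|\mathcal E(r,1)|\le e^{-cm(b+1)}\qquad(r\in J'). \tag{8}
$$
If $\rho_0$ is badly approximable, the right side of (8) can be replaced by $e^{-cm(b+1)\log(b+2)}$, with constants depending on $\rho_0$.

*Proof. Step 1: Poisson summation.* Add to the constant $m$ a sum of independent uniform variables, $m$ of them on $[0,1]$ and $11mb$ of them on $[0,1/b]$. The resulting density $\phi$ is continuous, bounded by $1$ and supported in $[m,13m]$. Its Laplace transform is
$$
\Phi(r)=e^{-mr}\eta(r)^m\eta(r/b)^{11mb},\qquad \eta(r)=(1-e^{-r})/r,
$$
where the last factor is absent if $b=0$. Put
$$
P_0(u,v)=\sum_{j=0}^{2b+1}\sum_{a\in\mathbb Z}S_j\,\phi(a+j\rho_0)\,u^av^j .
$$
Since $B\le cm$, we have $j\rho_0\le m$, so only exponents $0\le a\le13m$ occur. By (7), $|S(z)|\le e^{CB}$ for $|z|\le Z$. Hence the absolute coefficients of $P_0$ sum to at most $e^{Cm}$. Poisson summation in $a$ gives, for all complex $r$ and $z$,
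$$
P_0(e^{-r},ze^{-\rho_0r})=\sum_{k\in\mathbb Z}\Phi(r+2\pi ik)\,S(\omega^kz). \tag{9}
$$

*Step 2: the terms with $k\ne0$.* Let $r$ lie in a bounded neighborhood of $J'$ with $\operatorname{Re}r>0$ and $|\operatorname{Im}r|\le1$. We have $|\eta(s)|\le\eta(\operatorname{Re}s)$ for all $s$, and $\log\eta$ has bounded derivative on bounded parts of the strip $|\operatorname{Im}s|\le1$. Therefore
$$
e^{-Cm}\le|\Phi(r)|\le1,\qquad
\left|\frac{\Phi(r+2\pi ik)}{\Phi(r)}\right|\le\left(\frac{e^{C|\operatorname{Im}r|}\,|r|}{|r+2\pi ik|}\right)^m .
$$
On a sufficiently thin fixed neighborhood $\Omega_0$ of $J'$, the quantity in parentheses is at most $\min\{1-c,C/|k|\}$ for all $k\neq0$. So the terms of (9) with $k\ne0$, divided by $\Phi(r)$, sum to at most $Ce^{-cm+CB}$ in modulus. This is exponentially small in $m$ when $B/m$ is small. Thus
$$
\mathcal E(r,z)=P_0(e^{-r},ze^{-\rho_0r})/\Phi(r)-S(z) \tag{10}
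$$
satisfies $|\mathcal E|\le e^{-cm}$ for $r\in\Omega_0$ and $|z|\le Z$.

*Step 3: the bias.* Let $b\ge1$ and $f(r)=P_0(e^{-r},e^{-\rho_0r})$. At $z=1$, only the terms with $|k|>b$ remain in (9). For such $k$ and for $|r|\le b$, we have $|r+2\pi ik|\ge5|k|$. Hence
$$
|\eta(r+2\pi ik)|\le e^b/|k|,\qquad |\eta((r+2\pi ik)/b)|\le(1+e)/5<3/4 .
$$
Since $(3/4)^{11}<e^{-3}$, we get $|\Phi(r+2\pi ik)|\le e^{-mb}|k|^{-m}$, and so
$$
|f(r)|\le2e^{CB-mb}\le e^{-mb/2}\qquad(|r|\le b). \tag{11}
$$
Dividing by $\Phi(r)\ge e^{-Cm}$ proves (8) when $b$ exceeds a constant. For bounded $b$, both versions of (8) follow from Step 2.

*Step 4: the logarithmic factor.* Suppose that $\rho_0$ is badly approximable and that $b$ exceeds a large constant. Define the linear functional
$$
\Gamma(g)=\sum_{a,j}S_j\,\phi(a+j\rho_0)\,g(a+j\rho_0),
$$
so that $f(r)=\Gamma(s\mapsto e^{-rs})$. Cauchy's estimate and (11) give
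$$
|\Gamma(s^k)|\le k!\,b^{-k}e^{-mb/2}\le m^ke^{-mb/2}\qquad(0\le k\le mb). \tag{12}
$$

Let $b'=\lfloor\epsilon b\rfloor$, for a small constant $\epsilon$, and let $M=mb'$. The $M$ nodes $a+j\rho_0$, with $0\le a<m$ and $0\le j<b'$, lie in $[0,2m]$ and are $c/b'$-separated. The product of the distances from the $k$th node to the others is at least
$$
(c/b')^{M-1}(k-1)!\,(M-k)!\ge(cm)^{M-1}.
$$
Let $\ell_{aj}$ be the Lagrange basis polynomials of these nodes. Expanding their numerators and using (12), we obtain
$$
|\Gamma(\ell_{aj})|\le e^{-mb/2}(3m)^{M-1}(cm)^{-(M-1)}\le C^Me^{-mb/2}.
$$

Put $P_1(u,v)=\sum_{a,j}\Gamma(\ell_{aj})u^av^j$. For small $\epsilon$, its absolute coefficients sum to at most $e^{-mb/4}$. Replacing $P_0$ by $P_0-P_1$ in (10) changes $\mathcal E$ by at most $Z^be^{Cm-mb/4}\le e^{-m}$, so the bound of Step 2 persists.

The functional $g\mapsto\Gamma(g)-\sum_{a,j}\Gamma(\ell_{aj})g(a+j\rho_0)$ annihilates all polynomials of degree less than $M$. It is supported in $[0,13m]$ and has total variation at most $e^{Cm}$. Taylor's formula for $e^{-rs}$ now gives, for $r\in J'$,
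$$
|\mathcal E(r,1)|\le e^{Cm}\frac{(13mr)^M}{M!}\le e^{Cm}(C/b')^{mb'}\le e^{-cmb\log b}.
$$
When this step is not used, set $P_1=0$.

*Step 5: normalization.* The function $1/\Phi(-\log u)$ is analytic and bounded by $e^{Cm}$ in a fixed ellipse whose foci are the endpoints of $e^{-J'}$. Its Chebyshev series therefore converges geometrically on a smaller fixed ellipse. Truncation at degree $C'm$, with $C'$ large, gives a real polynomial $V$ within $1/2$ of the function there. Take
$$
P(u,v)=V(u)\{P_0(u,v)-P_1(u,v)\},\qquad N(r)=V(e^{-r})\Phi(r).
$$
Since $|\Phi|\le1$, we have $|N-1|\le1/2$ on a fixed neighborhood $\Omega\subset\Omega_0$ of $J'$. ∎

**Proposition 3.2.** Under JC69 and K80, if $n\ge C$, $b\ge0$ and $B=1/\sigma_b\le cn$, then
$$
\delta^*\le C(nK)^{-1/2}e^{CB^2/n}+e^{-cn(b+1)} .
$$
If $\rho_0$ is badly approximable, the last term can be replaced by $e^{-cn(b+1)\log(b+2)}$, with constants depending on $\rho_0$.

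*Proof.* Apply Lemma 3.1 with $m=\lfloor\epsilon n\rfloor$, for a small constant $\epsilon$. Take $\psi=U_F$, where $F(x,y)=P(x^2,y^2)$.

First let $|\rho-\rho_0|\le|I|/B$. The true point $(x,y)$ corresponds to $r=2\beta\in J'$ and $z=e^{r(\rho_0-\rho)}$. Hence $B|z-1|\le C$ and $z^b\ge c$. Cauchy's estimate gives $|\mathcal E(r,z)-\mathcal E(r,1)|\le Ce^{-cm}|z-1|$. By the last inequality in (7), the mean condition in (2) holds with $\varepsilon=\frac32\sup_{J'}|\mathcal E(r,1)|$.

Now move $x$ and $y$ by complex amounts of modulus at most $s\le s_0$, where $s_0$ is a small constant. Then $r$ and $z$ move by at most $Cs$. By (7) and Cauchy's estimate, the first derivatives of $N(S+\mathcal E)$ in this region are at most $Ce^{CBs}$. So $F$ changes by at most $Cse^{CBs}$. For small $\epsilon$, the degree $D$ of $F$ satisfies $D\le n$ and $2\sqrt{D/n}\le s_0$. Lemma 2.3 then gives (2) with $v=Cn^{-1}e^{CB^2/n}$.

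We have obtained a test for the alternatives $\delta_b\le|\rho-\rho_0|\le|I|/B$, where $\delta_b$ has the form claimed. For $b=0$ the upper restriction is void. For $b\ge1$, reject when either this test or the test for $b=0$ rejects, so that the level is at most $2/25$. Suppose that $|\rho-\rho_0|\ge2\delta_b$ and $|\rho-\rho_0|>|I|/B\ge|I|/n$. For $n\ge C$, this distance is at least twice each of the two terms of $\delta_0$, so the second test applies. ∎

The two propositions determine the critical sample size exponent for every null value.

**Theorem 3.1.** Consider JC69 or K80. Fix $\rho_0\in I$ with irrationality exponent $\mu$, and put
$$
\gamma_*=\frac{2\mu-2}{2\mu-1}\qquad(\gamma_*=1\text{ if }\mu=\infty).
$$
Let $\gamma>0$, $n=\lceil(\log K)^\gamma\rceil$ and $K\to\infty$.

(a) If $\gamma>\gamma_*$, then $\delta^*\asymp(nK)^{-1/2}$.

(b) If $\gamma<\gamma_*$, then $\limsup\sqrt{nK}\,\delta^*=\infty$.

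(c) If $\mu=2$ and $1/2<\gamma<2/3$, then $\sqrt{nK}\,\delta^*=\exp\{(\log K)^{2-3\gamma+o(1)}\}$.

*Proof.* Here the constants may depend on $\rho_0$ and $\gamma$. For irrational $\rho_0$ we have $1/\gamma_*=1+1/(2\mu-2)$.

(a) The lower bound and the rational case are in Proposition 2.1. If $\mu=\infty$, then $\gamma>1$, and Proposition 3.2 with $b=0$ suffices. Otherwise choose $\tau>\mu-1$ with $1/\gamma<1+1/(2\tau)$, and take $b=\lfloor n^{1/(2\tau)}\rfloor$. Then $B\le Cb^\tau\le C\sqrt n$ and $\log(nK)=o(nb)$. Apply Proposition 3.2.

(b) Choose $0<\tau<\mu-1$ and $1<s<2$ with $s\tau(1/\gamma-1)>1$. There are infinitely many $b$ with $\sigma_b\le b^{-\tau}$. For these, put $n=\lceil\sigma_b^{-s}\rceil$ and $K=\lfloor\exp(n^{1/\gamma})\rfloor$. For large $b$ we have $n=\lceil(\log K)^\gamma\rceil$, $b\le n$, $L\le2n$ and $b\le n^{1/(s\tau)}$. Hence $Lb\log(2b)=o(\log K)$, and Proposition 3.1 applies. Since $\sigma_b\sqrt n\to0$, the claim follows.

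(c) Here $\sigma_b=b^{-1+o(1)}$. Use Proposition 3.1 with $b=\lfloor c\log K/(n\log n)\rfloor$ and Proposition 3.2 with $b=\lceil C\log K/n\rceil$. In both cases $b$ and $B$ equal $n^{1/\gamma-1+o(1)}=o(n)$. So $b^2/n$ and $B^2/n$ both equal $(\log K)^{2-3\gamma+o(1)}$. ∎

For badly approximable null values, the threshold is exact up to constants.

**Theorem 3.2.** Consider JC69 or K80, let $\rho_0\in I$ be badly approximable, and put $\lambda=\log K/(n^{3/2}\log n)$. With constants depending also on $\rho_0$, if $n\ge C$ and $\log K\le cn^2\log n$, then
$$
c\,e^{c\lambda^2}\le\sqrt{nK}\,\delta^*\le C\,e^{C\lambda^2}.
$$
Along any sequence of pairs $(n,K)$ with $n\to\infty$, we have $\delta^*=O((nK)^{-1/2})$ if and only if $\log K=O(n^{3/2}\log n)$.

*Proof.* For the upper bound, take $b=\lceil C_1(1+\lambda)\sqrt n\rceil$ in the second form of Proposition 3.2. Since $\log(b+2)\ge\frac12\log n$, the bias term is at most $(nK)^{-1/2}$ when $C_1$ is large. Also $B\le Cb$. Thus $B^2/n\le C(1+\lambda^2)$, and $B\le cn$ in the stated range if its constants are suitably chosen.

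For the lower bound, take $b=\min\{n,\lfloor c_1\lambda\sqrt n\rfloor\}$. If $b=0$, use Proposition 2.1(a). Otherwise $L\le2n$ and $Lb\log(2b)\le4c_1\log K$, so Proposition 3.1 applies for small $c_1$. It gives
$$
\sqrt{nK}\,\delta^*\ge c\exp(c\min\{\lambda^2,n\})
$$
for every $K$. Both assertions follow. ∎

Since $\delta^*$ is nonincreasing in $K$, Theorem 3.2 also gives $\inf_K\delta^*\le e^{-cn^2\log n}$. In the range $n^{3/2}\log n\ll\log K\ll n^2\log n$, the model therefore identifies $\rho$ far more accurately than $(nK)^{-1/2}$, and yet no test attains that rate.

The next theorem shows that uniformity in $\rho_0$ is more expensive, and that the obstruction already occurs close to homogeneity.

**Theorem 3.3.** Consider JC69 or K80, and let $n\ge C$. There is $a>0$, depending only on $I$ and $J$, such that:

(a) if $\log K\le cn$, then $\sup_{\rho_0\in I}\delta^*(\rho_0)\le C(nK)^{-1/2}$;

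(b) if $\log K\ge Cn$, then $\delta^*(1+K^{-2a})\ge K^{-1/2+a}$.

In case (b), no interval for $\rho$ of fixed length less than $K^{-1/2+a}$ has uniform coverage $9/10$.

*Proof.* Part (a) is Proposition 3.2 with $b=0$, whose constants do not depend on $\rho_0$.

For (b), take $a=1/(4C_0)$ and $b=1$, so that $\sigma_1=K^{-2a}$. The hypothesis of Proposition 3.1 holds when $\log K\ge2C_0n$. It gives $\delta^*\ge cK^{-1/2+2a}/n\ge K^{-1/2+a}$, because $n\le\log K$ and $K$ is large. Finally, a shorter interval would yield a test contradicting (b), by rejecting whenever the interval excludes $\rho_0$. ∎

We turn to the models in which the base frequencies are also site-specific.

**Theorem 3.4.** Consider F81 or HKY85, and fix $\rho_0\in I\setminus\{1\}$.

(a) For all $n$ and $K$, $\delta^*\ge cK^{-1/2}$, with $c$ depending also on $\rho_0$.

(b) For each fixed $n$, $\inf_K\delta^*>0$.

*Proof.* Restrict to $\alpha=\beta=r\in J$, $\pi_A=w\in[1/4,3/4]$ and $\pi_T=1-w$. Put $u=1-e^{-r}$ and $v=1-e^{-\rho r}$. The probabilities that a lineage differs from the ancestor, in the two groups, form the pair $w(u,v)$ if the ancestor is $T$, and $(1-w)(u,v)$ if it is $A$.

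(a) For $\rho\ne1$,
$$
\partial_r\log(v/u)=\frac{\rho}{e^{\rho r}-1}-\frac1{e^r-1}\ne0 .
$$
So both maps from $(w,r)$ to the pair are diffeomorphisms onto their images, depending smoothly on $\rho$ near $\rho_0$. Give $(w,r)$ a density $\xi^2$, where $\xi\ge0$ is smooth and compactly supported inside the parameter rectangle. The square root of the joint density of the ancestor and the pair is then smooth in $\rho$ and the pair, with bounded support. The Hellinger distance between these joint laws at $\rho$ and $\rho_0$ is therefore $O(|\rho-\rho_0|)$.

Given the ancestor and the pair, the law of the site pattern does not depend on $\rho$. The same Hellinger bound thus holds for the pattern, uniformly in $n$. Apply Lemma 2.1.

(b) For a site statistic $\psi$, let the polynomial $P(p,q)$ be its mean when the letters are independent, and equal $A$ rather than $T$ with probabilities $p$ and $q$ in the two groups. Its mean in the model is
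$$
F_\rho(w,r)=wP(1-u+wu,\,1-v+wv)+(1-w)P(wu,wv).
$$
Suppose that $P$ has total degree $d\ge2$, with leading homogeneous part $P_d$. By Euler's identity, the coefficient of $w^d$ in $F_{\rho_0}$ is
$$
(\partial_1+\partial_2)P_d(u,v)-(d-1)P_d(u,v).
$$
As $r\to-\infty$, the monomials of $P_d(u,v)$ grow at distinct exponential rates, because $\rho_0\ne1$. The fastest one also dominates all the derivative terms. So this analytic function of $r$ does not vanish identically on $J$, and $F_{\rho_0}$ is not constant.

If instead $d\le1$, direct substitution shows that $F_\rho$ does not depend on $\rho$. Hence the seminorm $\sup_{\rho,w,r}|\partial_\rho F_\rho|$ vanishes whenever the seminorm $\max F_{\rho_0}-\min F_{\rho_0}$ does. The space of site statistics has finite dimension, so the first seminorm is at most $C_n$ times the second.

Choose $\rho_1\in I$ with $0<|\rho_1-\rho_0|\le1/C_n$. If the compact convex sets of mixtures at $\rho_0$ and $\rho_1$ were disjoint, some $\psi$ would satisfy $\min F_{\rho_1}>\max F_{\rho_0}$. At a minimizer of $F_{\rho_0}$, we would then have $F_{\rho_1}-F_{\rho_0}>\max F_{\rho_0}-\min F_{\rho_0}$, a contradiction. So two mixtures coincide, and Lemma 2.1 applies for every $K$. ∎

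## 4 Discussion

The freedom in sample size enjoyed by the homogeneity test of Bordin, Pinheiro and Pinheiro (2026) depends on the null hypothesis. With site-specific base frequencies, $\rho=1$ is the only relative rate that can be tested consistently against all others from a bounded number of sequences. Under JC69 and K80, the critical power of $\log K$ for the parametric rate is $0$ at rational values, $2/3$ at almost every value, and $1$ uniformly over all values.

The lower bounds apply to every test. They remain valid in any larger model that contains ours, such as one allowing dependent sites or unbounded rates. The upper bounds use independent sites, a known compact range of rates, and lineages that are independent given the ancestor. Their constants were not optimized, so the thresholds describe orders of growth and are not recommended sample sizes. The boundary case $\gamma=\gamma_*$ for irrational values that are not badly approximable is not settled here, nor is the sharp constant multiplying $\lambda^2$ in Theorem 3.2.
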